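\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[An exact convergence threshold]{The exact convergence threshold of a nonconvex second order dynamical system with measurable mass and damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the system $\lambda(t)\ddot x+\gamma(t)\dot x+\nabla g(x)=0$, where $g$ is possibly nonconvex, bounded below and has an $L$-Lipschitz gradient, and the coefficients are only measurable. The pair $(\lambda/\gamma,1/\gamma)$ may vary arbitrarily in a bounded set that is star-shaped about the origin, so the damping may be unbounded. We prove that the threshold on $L$ below which all bounded trajectories converge is the same for Kurdyka--\L{}ojasiewicz functions in every dimension as for quadratics in one variable. Under the sole constraints $\lambda\le\lambda_+$ and $\gamma\ge\gamma_0$, it is $L\lambda_+/\gamma_0^2=3.04\ldots$. The proof rests on a sharp inequality between the total increase and the total decrease of $g$ along a trajectory. Below the threshold we obtain rates in terms of the \L{}ojasiewicz exponent. We also deduce convergence of bounded trajectories for time-dependent coefficients, in continuous or discrete time, that are overdamped on one parabola of curvature larger than $L/2$. The factor $1/2$ is optimal.
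\end{abstract}

\maketitle

\section{Introduction}

We deal with the inertial system
\begin{equation}\label{DS}\tag{DS}
\lambda(t)\ddot x(t)+\gamma(t)\dot x(t)+\nabla g(x(t))=0,\qquad x(t_0)=u_0,\quad \dot x(t_0)=v_0,
\end{equation}
as a method for the problem
\begin{equation}\tag{P}
\inf_{x\in\R^n}g(x).
\end{equation}
The objective is bounded below and has an $L$-Lipschitz gradient, but it need not be convex. The mass $\lambda$ and the damping $\gamma$ are positive measurable functions such that $1/\lambda$ and $\gamma/\lambda$ are locally integrable. They may jump, oscillate or be produced by a feedback law.

For constant coefficients, bounded trajectories converge if $g$ is analytic \cite{HJ}, or definable and of class $C^2$ \cite{BBJ}. The damping $\gamma+\alpha/t$ was treated in \cite{BCL} under a Kurdyka--\L{}ojasiewicz (KL) hypothesis. Our starting point is the work of L\'aszl\'o \cite{L} on
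\begin{equation}\label{UD}\tag{UD}
\frac{\lambda}{t^2}\ddot x(t)+\frac{\gamma}{t}\dot x(t)+\nabla g(x(t))=0,\qquad t\ge t_0>0.
\end{equation}
For constant $\lambda,\gamma>0$ he proved that bounded trajectories converge under a KL hypothesis, at the rate $e^{-ct^2}$ if the \L{}ojasiewicz exponent is $1/2$. He also suggested that only the orders $t^{-2}$ and $t^{-1}$ of the coefficients matter. Karapetyants and L\'aszl\'o \cite{KL} then studied
\begin{equation}\label{GS}\tag{GS}
\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)\nabla g(x(t))=0
\end{equation}
for smooth nondecreasing $\alpha,\beta$, under ten conditions involving their derivatives and an auxiliary function. In their polynomial and exponential models, $\beta=c\alpha^2$ with $cL<\sqrt3-1$.

These works lead to the question of what must really be assumed about the coefficients. We answer it when only their range is prescribed. After a change of time, \eqref{DS} reads
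\begin{equation}\label{N}\tag{N}
\dot x(t)=\tau(t)v(t),\qquad \dot v(t)=-v(t)-h(t)\nabla g(x(t)),
\end{equation}
with $\tau=\lambda/\gamma$ and $h=1/\gamma$. Let $(\tau,h)$ vary measurably in a bounded set $U\subset[0,+\infty)^2$ that is star-shaped about the origin. This last property means that the damping may always be increased. Release the system from rest at $y=-1$ on the parabola $\frac L2y^2$, and let $r(L)$ be the supremum of the distances by which it can pass the minimizer in one swing. We prove that every trajectory starting from rest, for every $g$ as above and in every dimension, satisfies
\begin{equation}\label{intro}
\int_0^T\Big(\frac{d}{dt}g(x(t))\Big)_+dt\le r(L)^2\int_0^T\Big(\frac{d}{dt}g(x(t))\Big)_-dt .
\end{equation}
Our main result, Theorem \ref{main}, is derived from this inequality. Put $L^*(U)=\sup\{L:r(L)<1\}$. If $L<L^*(U)$, every bounded trajectory has finite length for every KL objective. If $L>L^*(U)$, some parabola of curvature less than $L$ carries a nonconstant periodic trajectory. There are three concrete consequences.

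\begin{itemize}
\item If $\lambda(t)\le\lambda_+$ and $\gamma(t)\ge\gamma_0$, bounded trajectories of \eqref{DS} converge for all KL objectives when $L\lambda_+<\kappa_*\gamma_0^2$, where $\kappa_*=3.04\ldots$ is optimal. If the mass also has a positive lower bound, we obtain an explicit necessary and sufficient condition (Theorem \ref{box}).
\item Under that condition, the convergence theorem of \cite{L} and its rates for exponents in $[1/2,1)$ hold for \eqref{UD} with measurable $\lambda,\gamma$ lying between positive constants. Beyond the threshold they fail, even for smooth coefficients and a strongly convex quadratic (Corollary \ref{corUD}). The orders of the coefficients alone are thus not enough.
\item Bounded trajectories of \eqref{GS} converge for all KL objectives as soon as \eqref{GS} has a positive solution with negative derivative on one parabola of curvature $\kappa>L/2$. The same holds for the heavy ball method with variable positive steps and momenta (Theorem \ref{sturm} and Corollary \ref{discrete}). This extends the step size bound $2/L$ of the gradient method.
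\end{itemize}

The scalar linear problem is classical. Its solution by a most destabilizing switching law is found in \cite{Levin,ML,Boscain}, and we claim no novelty for the resulting constants. Variable damping has also been studied extensively for the stability of a single equilibrium \cite{Smith,PS,GGH}. What is new, to our knowledge, is that the scalar linear test decides the nonconvex problem in all dimensions. Statements of this kind are usually false. Kalman's conjecture fails in higher dimensions \cite{Bar}, and the discrete heavy ball method can cycle on a strongly convex function although it converges on all quadratics with the same curvature bounds \cite{LRP}.

Our proof never differentiates the coefficients. It starts from the observation that a trajectory can only bend downhill. Along it, $g$ is therefore a function of arc length with second derivative at most $L$. This allows us to rewrite each rise and each fall of $g(x(t))$ as a motion on the parabola with increased damping.

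Sections 2 and 3 fix the setting and reduce all our systems to \eqref{N}. Section 4 analyses the scalar test system. Convergence is proved in Section 5 and rates in Section 6. Section 7 contains the explicit conditions.

\section{Preliminaries}

We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. Differential equations and inequalities hold almost everywhere.

For $L>0$, let $\F_L$ be the class of differentiable functions $g:\R^n\to\R$, with $n\ge1$ arbitrary, whose gradient is Lipschitz with some constant $L_g$ and satisfies
\begin{equation}\label{upper}
\ip{\nabla g(x)-\nabla g(y)}{x-y}\le L\|x-y\|^2\qquad\text{for all }x,y.
\end{equation}
One may always take $L=L_g$, but our thresholds involve only the upper curvature bound $L$. Integration of \eqref{upper} gives
\begin{equation}\label{descent}
g(y)\le g(x)+\ip{\nabla g(x)}{y-x}+\tfrac L2\|y-x\|^2 .
\end{equation}

\begin{definition}
The function $g$ has the \emph{KL property} at $\bar x$ if there are $\varepsilon>0$ and a continuous concave $\varphi:[0,\varepsilon)\to[0,+\infty)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\varepsilon)$, such that
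$$\varphi'(g(x)-g(\bar x))\,\|\nabla g(x)\|\ge1$$
whenever $\|x-\bar x\|<\varepsilon$ and $0<g(x)-g(\bar x)<\varepsilon$. If $\varphi(s)=Ks^{1-\theta}$ is possible, $\theta$ is a \emph{\L{}ojasiewicz exponent} of $g$ at $\bar x$. A \emph{KL function} has the KL property at every point.
\end{definition}

Analytic functions and $C^1$ semi-algebraic functions are KL functions \cite{Loj,Kur}. In \cite{L,KL} the property is required of $g(x)+\frac12\|x-y\|^2$. Taking $y=x$ shows that it then holds for $g$.

\begin{definition}
A \emph{range} is a nonempty bounded set $U\subset[0,+\infty)^2$ such that $\eta U\subset U$ for all $\eta\in[0,1]$. A \emph{control} is a measurable function $(\tau,h)$ with values in $U$.
\end{definition}

Until Section 7 we fix a range $U$ and a number $M>0$ with $U\subset[0,M]^2$.

\section{Existence and uniqueness}

All our systems have the form
\begin{equation}\label{first}
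\dot x=a(t)v,\qquad \dot v=-c(t)v-b(t)\nabla g(x),\qquad t\ge t_0,
\end{equation}
with locally integrable $a,b,c$. A \emph{strong global solution} is a locally absolutely continuous pair $(x,v)$ satisfying \eqref{first} on $[t_0,+\infty)$.

\begin{theorem}\label{exist}
Let $g\in\F_L$. For all initial data, \eqref{first} has a unique strong global solution. If $c>0$ and $(a/c,b/c)\in U$, this solution has the form $(X(s(t)),V(s(t)))$, where $s(t)=\int_{t_0}^tc$ and $(X,V)$ solves \eqref{N} on $[0,+\infty)$ for a control depending only on $a,b,c$.
\end{theorem}

\begin{proof}
The right-hand side is locally integrable in $t$ and Lipschitz in $(x,v)$, with the locally integrable constant $|a|+|c|+L_g|b|$. Carath\'eodory's theorem gives the first assertion.

For the second, choose Borel versions of $a,b,c$ and define $(\tau,h)(s(t))=(a/c,b/c)(t)$. If $s(+\infty)$ is finite, use the value $(0,0)$ from that time on. Let $(X,V)$ solve \eqref{N} with the same initial data. A change of variables in the integral form of \eqref{N} shows that $(X\circ s,V\circ s)$ solves \eqref{first}, and uniqueness concludes the proof.
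\end{proof}

For \eqref{DS} we take $a=1$, $b=1/\lambda$ and $c=\gamma/\lambda$. Limits and lengths do not depend on the parametrization, so it suffices to study \eqref{N}.

Rates will be measured by the distance travelled from rest on a unit slope. This \emph{clock} $\Gamma$ is the nondecreasing function given by
\begin{equation}\label{clock}
\dot\Gamma=\tau\xi_0,\qquad \dot\xi_0=h-\xi_0,\qquad \Gamma(0)=\xi_0(0)=0 .
\end{equation}
In the time of \eqref{DS}, it is the solution of $\lambda\ddot\Gamma+\gamma\dot\Gamma=1$ with zero initial data.

\section{The scalar test system}

On the parabola $\frac k2y^2$, with $k>0$, the system \eqref{N} becomes
\begin{equation}\label{T}
\dot y=\tau w,\qquad \dot w=-w-khy .
\end{equation}
A \emph{swing} is a solution of \eqref{T} on an interval $[0,T]$, for some control, along which $w\ge0$. With the convention $\sup\emptyset=0$, set
\begin{align*}
r(k)&=\sup\{y(T)_+:\ \text{swings starting at }(-1,0)\},\\
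A(k)&=\sup\{\tfrac k2y(T)^2:\ \text{swings starting at }(0,1)\},\\
B(k)&=\sup\{\tfrac 2kw(T)^2:\ \text{swings starting at }(-1,0)\text{ with }y(T)=0\}.
\end{align*}
In the second line $w(t)\le e^{-t}$ and $0\le y\le M$. In the third line $w\le kM$. Cutting and joining swings at $y=0$ and using linearity, we obtain
\begin{equation}\label{AB}
A(k)\le\tfrac12kM^2,\qquad B(k)\le2kM^2,\qquad r(k)^2=A(k)B(k).
\end{equation}
The \emph{threshold} of $U$ is
$$L^*(U)=\sup\{k>0:r(k)<1\}\in(0,+\infty].$$

The constants $A$ and $B$ also govern a class of nonlinear motions. In the next definition, $\psi$ plays the role of a height, $w$ of a speed and $\sigma$ of a slope.

\begin{definition}
A \emph{$k$-arc} on $[t_1,t_2]$, where $t_1<t_2$, consists of Lipschitz functions $\psi,w\ge0$ and a measurable function $\sigma$ such that, for some control,
$$\dot\psi=\tau w\sigma,\qquad \dot w=-w-h\sigma,\qquad \sigma^2\le2k\psi .$$
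It is a \emph{rise} if $\sigma\ge0$ and $\psi(t_1)=0$. It is a \emph{fall} if $\sigma\le0$ and $\psi(t_2)=0$.
\end{definition}

\begin{lemma}\label{arcs}
For a $k$-arc, put $w_i=w(t_i)$ and $d=|\psi(t_2)-\psi(t_1)|$.
\begin{itemize}
\item[(i)] Every rise satisfies $d\le A(k)(w_1^2-w_2^2)$.
\item[(ii)] Every fall satisfies $w_2^2-w_1^2\le B(k)d$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $y=\sqrt{2\psi/k}$ for a rise and $y=-\sqrt{2\psi/k}$ for a fall. This function is Lipschitz, since the derivative of $\sqrt{\psi+\delta}$ is bounded uniformly in $\delta>0$. Let $\eta=\sigma/(ky)$ where $y\ne0$, and $\eta=0$ elsewhere. Then $0\le\eta\le1$. Almost everywhere on $\{y=0\}$ we have $\dot y=0$ and $\sigma=0$. Hence
$$\dot y=(\eta\tau)w,\qquad \dot w=-w-k(\eta h)y .$$
Since $U$ is a range, $(\eta\tau,\eta h)$ is a control, and $(y,w)$ is a swing. By linearity,
\begin{equation}\label{weak}
d\le A(k)w_1^2\ \text{ for rises},\qquad w_2^2\le B(k)d\ \text{ for falls with }w_1=0 .
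\end{equation}

We improve \eqref{weak} by stacking copies of the arc. An arc remains an arc if it is translated in time, if it is \emph{scaled} by $q\ge0$ to $(q^2\psi,qw,q\sigma)$, or if it is \emph{lifted} by adding a nonnegative constant to $\psi$. Arcs with matching values of $\psi$ and $w$ can be joined.

(i) On a rise, $\dot w\le-w$. The case $w_1=0$ is trivial, so let $q=w_2/w_1<1$. Continue the rise by its copies scaled by $q,q^2,\dots,q^j$, each lifted by the height already reached. We obtain a rise with initial speed $w_1$ and height $d(1+q^2+\dots+q^{2j})$. As $j\to+\infty$, \eqref{weak} gives $d\le A(k)w_1^2(1-q^2)$.

(ii) By \eqref{weak} we may assume $0<w_1<w_2$. Let $q=w_1/w_2$. Since the speed has increased, $d>0$ and $U$ contains a point $(\tau_0,h_0)$ with $h_0>0$. Going backwards in time, attach to the fall its lifted copies scaled by $q,\dots,q^j$. This gives a fall with initial speed $q^jw_1$, final speed $w_2$ and height $d_j\in[d,d/(1-q^2)]$.

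Now start from speed zero with the constant control $(\tau_0,h_0)$ and the constant slope $-\sqrt{2kd}$. For large $j$ the speed $q^jw_1$ is reached, after a time and a loss of height that tend to zero. Place this piece so that it ends at height $d_j\ge d$. It is then a $k$-arc, and we put it in front of the others. In the limit, \eqref{weak} gives $w_2^2\le B(k)d/(1-q^2)$.
\end{proof}

\begin{lemma}\label{mono}
The function $r$ is nondecreasing, and strictly increasing where it is positive. In particular, $r(k)<1$ for $k<L^*(U)$ and $r(k)>1$ for $k>L^*(U)$.
\end{lemma}

\begin{proof}
Let $k'=\chi^2k$ with $\chi>1$. A swing in the definition of $A(k)$ or $B(k)$ gives a rise or a fall $(\frac k2y^2,w,ky)$, and every $k$-arc is a $k'$-arc. By Lemma \ref{arcs}, $A$ and $B$ are nondecreasing. It remains to show that $A(k')>A(k)$ if $A(k)>0$.

Consider the rise $(\psi,w,\sigma)$ given by a swing from $(0,1)$. Once $w$ vanishes, such a swing stays at rest. In computing $A(k)$ we may therefore assume $w>0$ on $[0,T]$. Define a new time, slope and height by
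$$d\tilde t=\frac{w+h\sigma}{w+\chi h\sigma}\,dt,\qquad \tilde\sigma=\chi\sigma,\qquad d\tilde\psi=\tau w\tilde\sigma\,d\tilde t,\quad\tilde\psi(0)=0 .$$
The change of time is bi-Lipschitz, and $dw/d\tilde t=-w-h\tilde\sigma$. Since $w\le1$ and $\sigma\le kM$,
$$d\tilde\psi=\Big(1+\frac{(\chi-1)w}{w+\chi h\sigma}\Big)d\psi\ge(1+c_1w)\,d\psi,\qquad c_1=\frac{\chi-1}{1+\chi kM^2}.$$
In particular $\tilde\sigma^2\le2k'\tilde\psi$, so we have built a rise for $k'$.

From $\dot\psi\le kM^2w\le-kM^2\dot w$ we get $kM^2w(t)\ge\psi(T)-\psi(t)$. Therefore
$$A(k')\ge\tilde\psi(T)\ge\psi(T)+\frac{c_1}{2kM^2}\psi(T)^2 .$$
The claim follows by taking the supremum over swings.
\end{proof}

\begin{lemma}\label{cycle}
If $L>L^*(U)$, there are $k\in(0,L)$ and a periodic control for which \eqref{T} has a periodic solution with nonconstant $y$.
\end{lemma}

\begin{proof}
By Lemma \ref{mono}, some swing for the curvature $L$ starts at $(-1,0)$ and has $y(T)>1$. Extend its control by $(0,0)$ for a time $T'$, and then periodically. Let $\Pi_k$ be the monodromy matrix of \eqref{T}. Then
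$$\det(I+\Pi_k)=1+\operatorname{tr}\Pi_k+e^{-T-T'} .$$
As $T'\to+\infty$, $\operatorname{tr}\Pi_L\to-y(T)<-1$. Fix $T'$ such that $\det(I+\Pi_L)<0$. The eigenvalues of $\Pi_0$ are positive, so $\det(I+\Pi_0)>0$. Hence $-1$ is an eigenvalue of $\Pi_k$ for some $k\in(0,L)$. The corresponding solution is nonzero and antiperiodic. If its component $y$ vanished identically, $w$ would tend to zero, which is impossible.
\end{proof}

In Section 7 we shall compute $r$ with the following comparison principle.

\begin{lemma}\label{barrier}
Let $\rho>0$, and let $Y:(-1,\rho)\to(0,+\infty)$ be of class $C^1$ with $Y(y)\to0$ as $y\to\rho$. Suppose that
\begin{equation}\label{bar}
\tau Y(y)Y'(y)+Y(y)+khy\ge0\qquad\text{for }y\in(-1,\rho),\ (\tau,h)\in U .
\end{equation}
Then $r(k)\le\rho$.
\end{lemma}

\begin{proof}
Take a swing from $(-q,0)$ with $0<q<1$. While $y<\rho$, the function $D=w-Y(y)$ satisfies $\dot D\le-(1+\tau Y'(y))D$, so it remains negative. If $y$ reaches $\rho$, it does so with $w=0$. Afterwards $\dot w\le-w$ and $w\ge0$ force $w=0$. Thus $y\le\rho$, and we let $q\to1$.
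\end{proof}

Condition \eqref{bar} is affine in $(\tau,h)$ and holds at the origin. For a triangle with a vertex at the origin, it suffices to check the other two vertices.

\section{Convergence of trajectories}

Let $g\in\F_L$, and let $(x,v)$ solve \eqref{N} on $[0,+\infty)$ for some control. We use the notation
$$f=g(x),\qquad p=\nabla g(x),\qquad w=\|v\|,\qquad N=\|v\|+\|p\| .$$
These functions are locally Lipschitz in time. On the open set $\{w>0\}$ so is the slope $\sigma=\ip pv/w$ of $g$ in the direction of motion.

\begin{lemma}\label{unfold}
On $\{w>0\}$ one has
$$\dot f=\tau w\sigma,\qquad\dot w=-w-h\sigma,\qquad\dot\sigma\le L\tau w .$$
\end{lemma}

\begin{proof}
The two identities follow directly from \eqref{N}. The unit vector $u=v/w$ satisfies $\dot u=-h(p-\sigma u)/w$, so
$$\dot\sigma=\ip{\dot p}{u}-\frac hw\big(\|p\|^2-\sigma^2\big)\le\ip{\dot p}{u}.$$
By \eqref{upper}, $\ip{\dot p}{\dot x}\le L\|\dot x\|^2$. Where $\tau>0$ this gives $\ip{\dot p}{u}\le L\tau w$. Where $\tau=0$ we have $\|\dot p\|\le L_g\|\dot x\|=0$.
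\end{proof}

The next result contains \eqref{intro}. It holds for every $L>0$, and the parabola $\frac L2y^2$ shows that the factor $r(L)^2$ cannot be lowered.

\begin{theorem}\label{updown}
For all $0\le s<t$,
\begin{equation}\label{ud}
\int_s^t(\dot f)_+\le r(L)^2\int_s^t(\dot f)_-+M\|p(s)\|\,w(s)+LM^2w(s)^2 .
\end{equation}
\end{theorem}

\begin{proof}
The function $\mu=\ip pv$ is continuous, and
$$\dot f=\tau\mu,\qquad \frac{d}{dt}w^2=-2w^2-2h\mu .$$
Assume first that $\mu(s)\le0\le\mu(t)$. The set $\{\mu\ne0\}\cap(s,t)$ is a countable union of disjoint open intervals. On each such interval $(t_1,t_2)$ we have $w>0$ and
\begin{equation}\label{key}
\frac{d}{dt}\big(\sigma^2-2Lf\big)=2\sigma(\dot\sigma-L\tau w).
\end{equation}

Suppose that $\mu>0$ on $(t_1,t_2)$. Then $\mu(t_1)=0$. Since $w$ decreases on the interval, $w(t_1)>0$, and so $\sigma(t_1)=0$. By \eqref{key} and Lemma \ref{unfold}, $\sigma^2\le2L(f-f(t_1))$. Thus $(f-f(t_1),w,\sigma)$ is a rise, and Lemma \ref{arcs} yields
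\begin{equation}\label{up}
f(t_2)-f(t_1)\le A(L)\big(w(t_1)^2-w(t_2)^2\big).
\end{equation}

Suppose that $\mu<0$ on $(t_1,t_2)$. Then $\mu(t_2)=0$, and we claim that
\begin{equation}\label{down}
w(t_2)^2-w(t_1)^2\le B(L)\big(f(t_1)-f(t_2)\big).
\end{equation}
This is clear if $w(t_2)=0$. Otherwise $\sigma(t_2)=0$, and \eqref{key} gives $\sigma^2\le2L(f-f(t_2))$. Thus $(f-f(t_2),w,\sigma)$ is a fall, and Lemma \ref{arcs} applies again.

The derivative of $w^2$ is nonpositive on $\{\mu=0\}$, and its integral over $[s,t]$ is at least $-w(s)^2$. By \eqref{down}, the total decrease of $w^2$ on the intervals where $\mu>0$ is therefore at most $w(s)^2+B(L)\int_s^t(\dot f)_-$. Summing \eqref{up} and using \eqref{AB}, we find
\begin{equation}\label{special}
\int_s^t(\dot f)_+\le r(L)^2\int_s^t(\dot f)_-+\tfrac12LM^2w(s)^2 .
\end{equation}

We now remove the assumptions at the endpoints. If $\mu<0$ on all of $[s,t]$, there is nothing to prove. Otherwise, if $\mu(t)<0$, replace $t$ by the last zero of $\mu$ in $[s,t]$. This does not change the left-hand side of \eqref{ud} and does not increase the right-hand side.

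If $\mu(s)>0$, let $s'$ be the first zero of $\mu$ in $[s,t]$, or $s'=t$ if there is none. On $[s,s']$ we have $\dot w\le-w$, so $w(s')\le w(s)$ and $\|x(s')-x(s)\|\le Mw(s)$. By \eqref{descent},
$$\int_s^{s'}(\dot f)_+=f(s')-f(s)\le M\|p(s)\|w(s)+\tfrac12LM^2w(s)^2 .$$
Adding \eqref{special} on $[s',t]$ gives \eqref{ud}.
\end{proof}

Next we show that the total decrease of $g$ controls both the velocity and the gradient. No lower bound on $\tau$ or $h$ is needed.

\begin{lemma}\label{diss}
There is a constant $C$, depending only on $M$, $L$ and $L_g$, such that for $0\le s<t$,
$$\int_s^t\big(\|\dot x\|N+\dot\Gamma N^2\big)\le C\Big(N(s)^2+\int_s^t(\dot f)_-\Big).$$
\end{lemma}

\begin{proof}
Put $R=(w^2-4M^2\sigma_-^2)_+$ where $w>0$, and $R=0$ elsewhere. Since $0\le R\le w^2$, the function $R$ is continuous. On the open set $O=\{R>0\}$ it is locally Lipschitz and $2M\sigma_-<w$. There Lemma \ref{unfold} gives
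$$\dot R=-2w^2-2hw\sigma+8M^2\sigma_-\dot\sigma\le-w^2+8M^2L(\dot f)_- .$$
We integrate over the components of $O\cap(s,t)$. At their left endpoints $R$ vanishes, except possibly at $s$. Outside $O$ we use $\tau w^2\le2M(\dot f)_-$. The result is
\begin{equation}\label{kin}
\int_s^t\tau w^2\le Mw(s)^2+(8M^3L+2M)\int_s^t(\dot f)_- .
\end{equation}

Let $\xi$ solve $\dot\xi=h-\xi$ with $\xi(s)=M$. On $[s,t]$ we have $0<\xi\le M$ and $\xi\ge\xi_0$, hence $\dot\Gamma\le\tau\xi$. The vector $z=v+\xi p$ satisfies $\dot z=-z+\xi\dot p$. Since $-\dot\xi/\xi\le1$, the function $E=\|z\|^2/\xi$ satisfies
$$\dot E\le-E+2L_g\tau w\|z\|\le-\tfrac12E+2M^2L_g^2\tau w^2 .$$
Consequently
\begin{equation}\label{E}
\int_s^tE\le2E(s)+4M^2L_g^2\int_s^t\tau w^2 .
\end{equation}
Expanding $\|z\|^2$, we also have
$$\tau\Big(\frac{w^2}{\xi}+\xi\|p\|^2\Big)=\tau E-2\dot f\le ME+2(\dot f)_- .$$
The left-hand side is at least $2\|\dot x\|\|p\|$, and at least $\dot\Gamma\|p\|^2$. Finally, $\|\dot x\|w=\tau w^2$ and $\dot\Gamma w^2\le M\tau w^2$. The lemma follows from \eqref{kin} and \eqref{E}.
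\end{proof}

We can now prove that $L^*(U)$ is the threshold for the nonlinear problem.

\begin{theorem}\label{main}
Let $U$ be a range and $0<L<L^*(U)$. Let $g\in\F_L$ be bounded below, and let $(x,v)$ solve \eqref{N} for any control.
\begin{itemize}
\item[(a)] The function $g(x(t))$ has finite total variation, and
$$\int_0^{+\infty}\dot\Gamma\,\|\nabla g(x)\|^2\le C\big(g(x(0))-\inf g+N(0)^2\big),$$
where $C$ depends only on $U$, $L$ and $L_g$.
\item[(b)] Suppose that $x$ has a limit point $\bar x$ at which $g$ has the KL property, as is the case if $x$ is bounded and $g$ is a KL function. Then $\dot x\in L^1([0,+\infty),\R^n)$ and $x(t)\to\bar x$. If $\Gamma(t)\to+\infty$, then $\nabla g(\bar x)=0$.
\item[(c)] If $g$ is convex and has a minimizer, and $\Gamma(t)\to+\infty$, then $x(t)$ converges to a minimizer.
\end{itemize}
Conversely, if $L>L^*(U)$, there are a control and a function $g(x)=\frac k2x^2$ with $0<k<L$ for which \eqref{N} has a nonconstant periodic trajectory $x$.
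\end{theorem}

\begin{proof}
The last assertion is Lemma \ref{cycle}.

(a) We have $r(L)<1$, and $\int_s^t(\dot f)_--\int_s^t(\dot f)_+=f(s)-f(t)$. Theorem \ref{updown} gives
$$(1-r(L)^2)\int_s^t(\dot f)_-\le f(s)-f(t)+(M+LM^2)N(s)^2 .$$
Hence $(\dot f)_-$ is integrable, and by \eqref{ud} so is $(\dot f)_+$. Let $f_\infty=\lim f$. By Lemma \ref{diss} there is $C_0>0$, depending only on $U$, $L$ and $L_g$, such that
\begin{equation}\label{tail}
W(s):=\frac1{C_0}\int_s^{+\infty}\big(\|\dot x\|N+\dot\Gamma N^2\big)\le\max\{f(s)-f_\infty,\,N(s)^2\}
\end{equation}
for all $s\ge0$. The case $s=0$ proves (a).

(b) Here $f_\infty=g(\bar x)$. If $W$ vanishes at some time, $x$ is constant afterwards, because $\|\dot x\|\le MN$. Assume therefore that $W>0$. Let $\varepsilon$ and $\varphi$ be given by the KL property, and put $\Phi(s)=\varphi(s)+2\sqrt s$.

For all large $t$ we have $W<\varepsilon$ and $f-f_\infty<\varepsilon$. Consider such a time at which $\|x-\bar x\|<\varepsilon$. By \eqref{tail}, either $N\ge\sqrt W$ or $W\le f-f_\infty$. In the second case, concavity gives
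$$\varphi'(W)N\ge\varphi'(f-f_\infty)\|p\|\ge1 .$$
In both cases $\Phi'(W)N\ge1$, and hence
\begin{equation}\label{length}
\|\dot x\|\le\Phi'(W)\|\dot x\|N\le-C_0\frac{d}{dt}\Phi(W).
\end{equation}
Choose a large $t_1$ with $\|x(t_1)-\bar x\|+C_0\Phi(W(t_1))<\varepsilon$. By \eqref{length}, the trajectory cannot reach the sphere of radius $\varepsilon$ about $\bar x$ after $t_1$. Thus \eqref{length} holds on $[t_1,+\infty)$, the length is finite, and
\begin{equation}\label{dist}
\|x(t)-\bar x\|\le C_0\Phi(W(t))\qquad\text{for }t\ge t_1 .
\end{equation}
If $\Gamma(t)\to+\infty$, part (a) forces $\nabla g(\bar x)=0$.

(c) We adapt the argument of Alvarez \cite{Al}. Let $x^*$ be a minimizer and $J=\ip{x-x^*}{v}$. Convexity gives $\dot J\le-J+\tau w^2$, and $\tau w^2$ is integrable by \eqref{tail}. So $J_+$ is integrable. Since $\frac{d}{dt}\|x-x^*\|^2=2\tau J$, the distance $\|x-x^*\|$ has a finite limit. In particular $x$ is bounded. By (a), $\liminf\|\nabla g(x)\|=0$, so some limit point is a minimizer. Taking it as $x^*$ ends the proof.
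\end{proof}

\begin{remark}
The condition $\Gamma(t)\to+\infty$ is needed for the limit to be critical. If $\Gamma$ is bounded, take a Huber function on $\R$ with $g'=1$ on a half-line. For large $x_0$, the trajectory $x_0-\Gamma(t)$ converges to a point of that half-line. For constant mass, this is the condition of Smith \cite{Smith}.
\end{remark}

\begin{remark}
The threshold refers to the worst control in the range, and a particular control may converge for larger $L$. For a general range we do not decide the case $L=L^*(U)$. Lemma \ref{unfold} uses that the coefficients are scalar, and we make no claim about matrix coefficients or Hessian driven damping.
\end{remark}

\section{Convergence rates}

Measured by the clock $\Gamma$, the trajectories obey the classical estimates for the gradient flow.

\begin{theorem}\label{rates}
In the setting of Theorem \ref{main}(b), suppose that $\Gamma(t)\to+\infty$ and that $g$ has the \L{}ojasiewicz exponent $\theta\in[\frac12,1)$ at $\bar x$. There are $c,C>0$ such that, for all large $t$:
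\begin{itemize}
\item[(a)] if $\theta=\frac12$, then $\|x(t)-\bar x\|+|g(x(t))-g(\bar x)|\le Ce^{-c\Gamma(t)}$;
\item[(b)] if $\theta>\frac12$, then $\|x(t)-\bar x\|\le C\,\Gamma(t)^{-\frac{1-\theta}{2\theta-1}}$ and $|g(x(t))-g(\bar x)|\le C\,\Gamma(t)^{-\frac1{2\theta-1}}$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $W>0$. Since $\theta\ge\frac12$, the inequality $\Phi'(W)N\ge1$ gives $N\ge c_1W^\theta$ for large $t$. By the definition of $W$,
$$\dot W\le-c_2\dot\Gamma\,W^{2\theta}.$$
Integration yields $W\le Ce^{-c_2\Gamma}$ if $\theta=\frac12$, and $W\le C\,\Gamma^{-1/(2\theta-1)}$ if $\theta>\frac12$. By \eqref{dist}, $\|x-\bar x\|\le CW^{1-\theta}$. Moreover, $|f(t)-f_\infty|\le\int_t^{+\infty}\|\dot x\|\|p\|\le C_0W(t)$.
\end{proof}

\section{Explicit conditions on the coefficients}

\subsection{Bounds on the mass and the damping}

Two functions are attached to the equation $\ddot u+\dot u+\kappa u=0$, $\kappa\ge0$. Let $P(\kappa)$ be the value of $|\dot u|$ at the first zero of the solution with data $(1,0)$, and $P(\kappa)=0$ if there is no zero, that is, if $\kappa\le\frac14$. Let $Q(\kappa)$ be the supremum on $[0,+\infty)$ of the solution with data $(0,1)$. Both functions are continuous, and $Q(0)=1$. For $\kappa>\frac14$ and $\omega=\sqrt{4\kappa-1}$,
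$$P(\kappa)=\sqrt\kappa\,\exp\Big(-\frac{\pi-\arctan\omega}{\omega}\Big),\qquad Q(\kappa)=\frac1{\sqrt\kappa}\exp\Big(-\frac{\arctan\omega}{\omega}\Big).$$
The equation $P(\kappa)=1$ has a unique solution $\kappa_*=3.04\ldots$.

\begin{theorem}\label{box}
Let $0<\lambda_-\le\lambda_+$, $\gamma_0>0$ and $L>0$, and put $\kappa_\pm=L\lambda_\pm/\gamma_0^2$. The following statements are equivalent.
\begin{itemize}
\item[(i)] Whenever $\lambda_-\le\lambda(t)\le\lambda_+$, $\gamma(t)\ge\gamma_0$, and $g\in\F_L$ is a KL function bounded below, every bounded trajectory of \eqref{DS} has finite length.
\item[(ii)] Whenever $\lambda_-\le\lambda(t)\le\lambda_+$, $\gamma(t)\equiv\gamma_0$, and $g(x)=\frac k2x^2$ on $\R$ with $0<k\le L$, every bounded trajectory of \eqref{DS} converges.
\item[(iii)] $P(\kappa_+)Q(\kappa_-)<1$.
\end{itemize}
If the mass is only required to satisfy $0<\lambda(t)\le\lambda_+$, then {\rm(i)} holds for $\kappa_+<\kappa_*$ and {\rm(ii)} fails for $\kappa_+>\kappa_*$.
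\end{theorem}

\begin{proof}
We allow $\lambda_-=0$. The pair $(\lambda/\gamma,1/\gamma)$ lies in the triangle $U$ with vertices $(0,0)$ and $(\lambda_\pm/\gamma_0,1/\gamma_0)$. We claim that
\begin{equation}\label{formula}
r(L)=P(\kappa_+)Q(\kappa_-).
\end{equation}
Since $r$ is nondecreasing and $P(\kappa)\to0$ as $\kappa\downarrow\frac14$, it suffices to treat $\kappa_+>\frac14$.

Let first $\lambda_->0$. Solve $\Lambda\ddot y+\gamma_0\dot y+Ly=0$ from rest at $-1$. Take $\Lambda=\lambda_-$ until $\ddot y$ vanishes, and then $\Lambda=\lambda_+$ until $\dot y$ vanishes. In each phase $\dot y$ solves the same linear equation as $y$. Hence the speed at the switch is $LQ(\kappa_-)/\gamma_0$, and the final position is
$$\rho=\lambda_+|\ddot y|/L=P(\kappa_+)Q(\kappa_-).$$
This shows that $r(L)\ge\rho$. Write this motion as $\dot y=Y(y)$. The function $Y$ is of class $C^1$ on $(-1,\rho)$, increasing in the first phase and decreasing in the second. For $\lambda\in\{\lambda_-,\lambda_+\}$ we thus have
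$$\lambda YY'+\gamma_0Y+Ly=(\lambda-\Lambda)YY'\ge0 .$$
Lemma \ref{barrier} gives $r(L)\le\rho$.

If $\lambda_-=0$, we use only the second phase, started at $(-1,L/\gamma_0)$. The control $(0,1/\gamma_0)$ brings $(-1,0)$ arbitrarily close to this point, and the same argument proves \eqref{formula}.

By Lemma \ref{mono} and continuity, (iii) means that $L<L^*(U)$. So (iii) implies (i) by Theorem \ref{main}, and (i) clearly implies (ii). If $\lambda_->0$ and (iii) fails, then $r(k)=1$ for some $k\in(0,L]$. For this curvature the motion above leads from rest at $-1$ to rest at $1$. Repeating it gives a periodic trajectory, so (ii) fails.

The last assertion follows from \eqref{formula} with $\lambda_-=0$, and from $Q(\kappa_-)\to1$ as $\lambda_-\downarrow0$.
\end{proof}

For constant mass, $P(\kappa)Q(\kappa)$ equals $0$ or $e^{-\pi/\omega}$, so (iii) holds for every $L$. The next result therefore includes the system of \cite{L} without any restriction on its parameters.

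\begin{corollary}\label{corUD}
Consider \eqref{UD} with measurable functions $\lambda(t)\in[\lambda_-,\lambda_+]$ and $\gamma(t)\in[\gamma_0,\gamma_1]$, where $\lambda_->0$ and $0<\gamma_0<\gamma_1$. Put $\kappa_\pm=L\lambda_\pm/\gamma_0^2$.
\begin{itemize}
\item[(a)] Let $P(\kappa_+)Q(\kappa_-)<1$, and let $g\in\F_L$ be a KL function bounded below. Every bounded trajectory converges to a critical point $\bar x$. If $g$ has the \L{}ojasiewicz exponent $\theta$ there, then $\|x(t)-\bar x\|$ is $O(e^{-ct^2})$ for $\theta=\frac12$, with some $c>0$, and $O(t^{-2(1-\theta)/(2\theta-1)})$ for $\theta\in(\frac12,1)$.
\item[(b)] Let $P(\kappa_+)Q(\kappa_-)>1$. For large $t_0$ there are smooth $\lambda,\gamma$ within these bounds and $k\in(0,L)$ such that \eqref{UD}, with $g(x)=\frac k2x^2$, has a bounded trajectory that does not converge.
\end{itemize}
\end{corollary}

\begin{proof}
The substitution $x(t)=y(t^2/2)$ turns \eqref{UD} into
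$$\lambda y''+(\gamma+\lambda/t^2)y'+\nabla g(y)=0 .$$

(a) The new damping lies between $\gamma_0$ and $\gamma_2=\gamma_1+\lambda_+/t_0^2$. The clock satisfies $\lambda\Gamma''\ge1-\gamma_2\Gamma'$, so $\liminf\Gamma'\ge1/\gamma_2$. Hence $\Gamma\ge ct^2$ for large $t$, and Theorems \ref{main} and \ref{rates} apply.

(b) The strict inequality persists when $\gamma_0$ is replaced by some $\hat\gamma\in(\gamma_0,\gamma_1)$. Extend the mass $\Lambda$ of the preceding proof periodically. The monodromy matrix $\Pi_L$ of $\Lambda y''+\hat\gamma y'+Ly=0$ has an eigenvalue below $-1$ and determinant in $(0,1)$. Thus $\det(I+\Pi_L)<0$, and this remains true after a small mollification of $\Lambda$. As in Lemma \ref{cycle}, some curvature $k\in(0,L)$ admits a nonconstant periodic solution $y$. Take $\lambda(t)=\Lambda(t^2/2)$ and $\gamma(t)=\hat\gamma-\lambda(t)/t^2$.
\end{proof}

\begin{remark}
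The four model families of \cite{KL} have $\beta=c\alpha^2$, with $\dot\alpha/\alpha^2$ nonnegative and bounded. In the time $\int\alpha$ they become $y''+(1+\dot\alpha/\alpha^2)y'+c\nabla g(y)=0$. The mass is then constant, so no restriction on $c$ is needed.
\end{remark}

\subsection{Overdamped coefficients}

We now drop all pointwise bounds. In \eqref{GS}, let $\alpha$ and $\beta$ be locally integrable, with $\beta\ge0$ and $\alpha$ of arbitrary sign.

\begin{definition}
The pair $(\alpha,\beta)$ is \emph{overdamped at curvature} $\kappa>0$ if, on some half-line $[t_1,+\infty)$, there is a function $y$ with locally absolutely continuous derivative such that
$$y>0,\qquad\dot y<0,\qquad\ddot y+\alpha\dot y+\kappa\beta y\le0 .$$
\end{definition}

This property is invariant under smooth changes of time. It is also preserved when $\alpha$ is increased or $\beta$ is decreased. With $a=-\dot y/y$, it is equivalent to the existence of a positive solution of the Riccati inequality
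\begin{equation}\label{ric}
\dot a\ge a^2-\alpha a+\kappa\beta .
\end{equation}
Part (c) below shows that, up to a universal factor, the property is also necessary if convergence is to survive a decrease of $\beta$.

\begin{theorem}\label{sturm}
Let $\kappa>0$.
\begin{itemize}
\item[(a)] Let $(\alpha,\beta)$ be overdamped at curvature $\kappa$, let $L<2\kappa$, and let $g\in\F_L$ be bounded below. Then Theorem \ref{main}(b),(c) and Theorem \ref{rates} hold for \eqref{GS}, where $\Gamma$ solves $\ddot\Gamma+\alpha\dot\Gamma=\beta$ with zero data at $t_1$.
\item[(b)] If $L>2\kappa$, some pair that is overdamped at curvature $\kappa$ admits a nonconstant periodic trajectory for a function $g(x)=\frac k2x^2$ with $0<k<L$.
\item[(c)] Let $m(t)=\exp\int_{t_0}^t\alpha$, and assume that $1/m$ is integrable on $[t_0,+\infty)$. Suppose that $(\alpha,\beta)$ is not overdamped at curvature $\kappa$, and that $L>32\kappa$. After $\beta$ is replaced by zero on suitable intervals, \eqref{GS} has a bounded nonconvergent trajectory for $g(x)=\frac L2x^2$.
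\end{itemize}
\end{theorem}

\begin{proof}
Let $U_\kappa=\{(\tau,h)\in[0,+\infty)^2:\tau+\kappa h\le1\}$. For $\rho>0$ with $\rho\ge L/\kappa-1$, the function $Y(y)=\rho-y$ satisfies \eqref{bar}, with $k=L$, at $(1,0)$ and at $(0,1/\kappa)$. On the other hand, using $(0,1/\kappa)$ and then $(1,0)$, each for a long time, takes $y$ from $-1$ arbitrarily close to $L/\kappa-1$. Hence
$$r(L)=(L/\kappa-1)_+,\qquad L^*(U_\kappa)=2\kappa .$$

(a) Let $a>0$ satisfy \eqref{ric} and put $v=\dot x/a$. Then $(x,v)$ solves \eqref{first} with $b=\beta/a$ and $c=\alpha+\dot a/a$. Inequality \eqref{ric} says that $c\ge a+\kappa b$. So $c>0$ and $(a/c,b/c)\in U_\kappa$, and Theorem \ref{exist} reduces the system to \eqref{N}.

(b) Take the periodic control from the proof of Lemma \ref{cycle} for $U_\kappa$, and replace it by $(1-\delta)(\tau,h)+\delta(1,0)$. For small $\delta>0$ we still have $\det(I+\Pi_L)<0$, so the conclusion of that lemma persists, and now $\tau\ge\delta$. In the time $\int\tau$, the system is \eqref{GS} with $\alpha=1/\tau$ and $\beta=h/\tau$. The function $a\equiv1$ satisfies \eqref{ric}.

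(c) Put $q(t)=\int_t^{+\infty}1/m$ and $\nu(t)=\int_{t_0}^tm\beta$. Choose $\ell\in(1,2)$ so close to $2$ that $c_\ell=\int_0^1(\ell u-1)_+\,du$ satisfies $c_\ell L>8\kappa$. For $0<\delta<q(t_0)$, define
$$I(\delta)=\int_{\{q<\delta\}}q\,(\ell q/\delta-1)_+\,d\nu .$$
We claim that $I(\delta)>2/L$ for arbitrarily small $\delta$. Otherwise $I\le2/L$ on some interval $(0,\delta_0]$. Let $q(t_1)=\delta_0/2$. For $t>t_1$, Fubini's theorem gives
$$c_\ell\big(\nu(t)-\nu(t_1)\big)\le\int_{q(t)}^{\delta_0}\frac{I(\delta)}{\delta^2}\,d\delta\le\frac{2}{Lq(t)} .$$
Thus $\kappa q\nu\le\frac14$ for large $t$, which is a form of Hille's nonoscillation condition \cite{Hille}. The function $a=(\kappa\nu+\frac1{4q})/m$ then satisfies $0<a\le1/(2mq)$ and
$$\dot a=-\alpha a+\kappa\beta+\frac1{4m^2q^2}.$$
So \eqref{ric} holds, contrary to the hypothesis. This proves the claim.

Denote the modified coefficient by $\tilde\beta$ and put $z=x+qm\dot x$. The equation becomes
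$$\dot x=(z-x)\frac{|\dot q|}{q},\qquad\dot z=-Lqm\tilde\beta x .$$
While $\tilde\beta=0$, $z$ is constant and $z-x$ is proportional to $q$, which tends to zero. Start with $x=z=-1$. Whenever $z=-1$, keep $\tilde\beta=0$ until a time at which $x\le1-\ell$ and $q=\delta$ with $I(\delta)>2/L$. Then set $\tilde\beta=\beta$.

As long as $z\le1$, the ratio $(1-x)/q$ is nondecreasing, so $-x\ge\ell q/\delta-1$. Therefore $z$ is nondecreasing while $q\ge\delta/\ell$. Since $LI(\delta)>2$, it reaches $1$ during this period. At that moment we switch back to $\tilde\beta=0$ and repeat the construction with the signs reversed, choosing the successive values of $\delta$ to tend to zero. Throughout, $|z|\le1$, and hence $|x|\le1$. The trajectory visits both $\{x\le1-\ell\}$ and $\{x\ge\ell-1\}$ at arbitrarily large times.
\end{proof}

Since \eqref{N} allows $\tau$ or $h$ to vanish, it contains the heavy ball method without any discretization error. The usual analysis of this method with variable parameters requires a certain combination of them to be monotone, see \cite{iPiano}. In the next result no monotonicity is needed, and individual momenta may exceed one.

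\begin{corollary}\label{discrete}
Let $g\in\F_L$ be a KL function bounded below, let $b_j,s_j>0$, and let
$$x_{j+1}=x_j+b_j(x_j-x_{j-1})-s_j\nabla g(x_j),\qquad j\ge1 .$$
Suppose that, for some $\kappa>L/2$, a positive strictly decreasing sequence $(y_j)_{j\ge0}$ satisfies
$$y_{j+1}\le y_j+b_j(y_j-y_{j-1})-\kappa s_jy_j,\qquad j\ge1 .$$
If $(x_j)$ is bounded, then $\sum_j\|x_{j+1}-x_j\|<+\infty$.

Define $\Gamma_0=\Gamma_1=0$ and $\Gamma_{j+1}=\Gamma_j+b_j(\Gamma_j-\Gamma_{j-1})+s_j$. If moreover $\Gamma_j\to+\infty$, the limit is a critical point. For a \L{}ojasiewicz exponent $\theta\in[\frac12,1)$ at this point, the estimates of Theorem \ref{rates} hold with $x_j$ and $\Gamma_j$.
\end{corollary}

\begin{proof}
Put $d_j=y_j-y_{j+1}>0$, $q_j=b_jd_{j-1}/d_j$ and
$$v_j^-=\frac{y_j}{d_{j-1}}(x_j-x_{j-1}),\qquad v_j^+=\frac{y_j}{d_j}(x_{j+1}-x_j).$$
The hypothesis says that $1-q_j\ge\kappa s_jy_j/d_j$. Hence $0<q_j<1$, and the iteration reads
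$$v_j^+=q_jv_j^--(1-q_j)h_j\nabla g(x_j),\qquad h_j=\frac{s_jy_j}{(1-q_j)d_j}\le\frac1\kappa .$$
In \eqref{N}, the control $(0,h_j)$, used for a time $\log(1/q_j)$, takes $(x_j,v_j^-)$ to $(x_j,v_j^+)$. The control $(1,0)$, used for a time $\log(y_j/y_{j+1})$, then leads to $(x_{j+1},v_{j+1}^-)$ along the segment $[x_j,x_{j+1}]$. If the total time is finite, we continue with the control $(0,0)$.

The polygon through the iterates is thus a trajectory of \eqref{N} for the range $U_\kappa$. The same computation with $\nabla g\equiv-1$ shows that its clock equals $\Gamma_j$ at $x_j$. Since $L<2\kappa=L^*(U_\kappa)$, Theorems \ref{main} and \ref{rates} apply.
\end{proof}

For $b_j=0$, the hypothesis on $(y_j)$ would reduce to $\sup_js_j<2/L$, the classical condition for the gradient method.

\end{document}
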